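# Value-based Resource Matching by Local Transfers: A Short Proof of Welfare Maximization with Monotone Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adiga et al. (AAMAS 2024) study a water market in which sellers and buyers trade identical units across a bipartite compatibility graph. Their main theorem says that if sellers' values are non-decreasing and buyers' values are non-increasing, then a valid assignment of maximum welfare can be found in time polynomial in the number of units. Their proof calls a maximum weighted matching algorithm and then repairs its output. We give a short, self-contained proof that needs neither step. An agent's price is the value of the cheapest water that can be routed to it, and water is moved whenever an agent has an unmet use worth more than its price. Counting ranks bounds the number of moves, and the final prices certify both validity and optimality. The only subroutine is graph search. Their leximin theorem for a single seller follows as a corollary.

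## 1 Introduction

### 1.1 Background

During a drought, senior holders of water rights keep their supply while junior holders lose theirs. Trade can move water to more valuable crops, but geography and law restrict who may sell to whom. Adiga et al. [2] model this situation with a compatibility graph and an ordered list of valued water units for each agent. Their problem MaxWelfare asks for the most valuable matching of units in which every pair is acceptable to both parties and every agent trades its units in order.

Their main result [2, Theorem 4.1] solves this problem in polynomial time for monotone value functions. The proof builds a weighted graph on the units, computes a maximum weighted matching, and applies exchanges that restore each agent's order. It is brief because the optimization is left to the weighted matching algorithm, whose correctness and running time are imported. We show that exchanges alone can do the optimization, provided that they may follow paths.

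### 1.2 Contributions

**Maximizing welfare with monotone values.** We prove the theorem of [2] under its original hypotheses, allowing any compatibility graph, ties, and arbitrary nonnegative values (Theorem 4.1). The algorithm is a single loop on the graph of agents, and it only compares values. The proof uses no result on matchings, flows, matroids or linear programming. The ordering constraint holds by construction, and one inequality gives both acceptability and optimality.

**Running time.** With $n$ units, $N$ agents and $|E|$ compatible pairs of agents, the algorithm can be run in $O(n(N+|E|))$ time. This is never worse than the $O(n^3)$ bound stated in [2]. The theorem does not need this refinement, so it appears in the supplement.

**Leximin satisfaction.** We deduce the polynomial-time result for leximin fairness with a single seller [2, Theorem 5.3], without its reduction to multi-round matching (Corollary 5.1). We do not revisit the hardness results or the randomized rounding result of [2].

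## 2 Related Work

The gain from a pair of units is a difference of two vertex weights, so the most direct alternative to the proof in [2] is vertex-weighted matching. Spencer and Mayr [12] give a fast algorithm for that problem. Tabatabaee et al. [13] characterize its optima by the absence of augmenting and weight-increasing paths, and Dobrian et al. [4] give an elementary exact algorithm. The analysis in [4] combines a symmetric-difference argument with an invariant maintained through a case analysis of intersecting paths. Applying it here also requires a transformation for negative weights and the ordering repair.

Another route is the matroid greedy algorithm [5]. It rests on the theorem that matchable sets form a matroid [6], the optimality of the greedy algorithm, and a matching algorithm to test independence. Our proof needs none of the steps in these two routes.

The ideas that we combine have earlier sources. Improving a solution along paths is a form of Klein's cycle canceling [9], and it resembles the cost-reducing paths of Harvey et al. [7]. Certifying an assignment by prices goes back to Shapley and Shubik [11]. Closest to our prices are those of Kranton and Minehart [10], who describe competitive prices in unit-demand networks by extreme valuations along "opportunity paths." Babaioff et al. [3] obtain prices for spatial markets from distances in a residual graph. Bounding an improvement process by replacing values with ranks is a device from congestion games [1, 8]. Our contribution is to assemble these ideas into a direct proof, in which one definition of price supplies the next move, the stopping rule and the certificate.

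Weighted leximin allocations can be computed for all matroid rank valuations, as shown by Viswanathan and Zick [14]. This covers the leximin problem considered here. We include that problem to show how quickly it follows from the welfare theorem.

## 3 Preliminaries

**Agents, resources, and value functions.** The agents are divided into sellers $S$ and buyers $B$. Agent $a$ has units $w^a_1,\dots,w^a_{\gamma_a}$, and each unit $w$ has a value $f(w)\ge 0$. Let $n$ be the total number of units and $N$ the number of agents. We discard agents without units, so $N\le n$.

**Compatibility and trading.** A bipartite graph $G(S,B,E)$ lists the compatible pairs of agents. A *trading assignment* $\mathcal T$ is a set of disjoint pairs $(u,v)$, where $u$ is a unit of a seller and $v$ is a unit of a compatible buyer. The units in these pairs are *matched*.

**Welfare from trade.** The welfare of an assignment is
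$$\operatorname{welfare}(\mathcal T)=\sum_{(u,v)\in\mathcal T}\bigl(f(v)-f(u)\bigr).$$

## 4 Maximizing Welfare

### 4.1 Problem Definition

**Problem 1 (MaxWelfare).** Call a trading assignment $\mathcal T$ *valid* if

1. $f(v)\ge f(u)$ for each $(u,v)\in\mathcal T$, and
2. the matched units of each agent form an initial segment of its list.

Find a valid trading assignment of maximum welfare.

### 4.2 Monotone Value Functions

**Theorem 4.1.** *Suppose that $f(w^s_1)\le\dots\le f(w^s_{\gamma_s})$ for every seller $s$ and $f(w^b_1)\ge\dots\ge f(w^b_{\gamma_b})$ for every buyer $b$. Then MaxWelfare can be solved in time polynomial in $n$.*

We prove this for Algorithm 1, which uses the following definitions.

**Volumes.** We record only an integer volume $x_{sb}\ge0$ on each edge of $G$, where the total volume $\eta_a$ at agent $a$ is at most $\gamma_a$. To obtain an assignment $\mathcal T(x)$, go through the edges and pair the next $x_{sb}$ units of $s$ with the next $x_{sb}$ units of $b$. This matches the first $\eta_a$ units of every agent $a$, so condition 2 always holds.

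Call a unit *wet* if it is an unmatched unit of a seller or a matched unit of a buyer, and *dry* otherwise. The wet units are the uses that receive water. By monotonicity, an agent's wet units are its most valuable ones.

**Transfer graph and prices.** The *transfer graph* has an arc $s\to b$ for every edge of $G$, and an arc $b\to s$ whenever $x_{sb}>0$. The *price* $p(c)$ of an agent $c$ is the least value of a wet unit whose owner can reach $c$ in this graph. Every agent reaches itself. If there is no such unit, let $p(c)$ be the largest value in the instance.

> **Algorithm 1: MaxWelfare by local transfers.**
>
> 1. Set $x=0$.
> 2. While some agent $c$ has a dry unit worth more than $p(c)$:
>    - Find a simple path to $c$ from an agent $a$ that has a wet unit of value $p(c)$.
>    - Add 1 to $x_{sb}$ for each arc $s\to b$ of the path, and subtract 1 from $x_{sb}$ for each arc $b\to s$.
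> 3. Output $\mathcal T(x)$.

**Proof of Theorem 4.1.**

*Termination.* Consider one iteration. The agent $a$ exists because $p(c)$ is below the largest value, and $a\ne c$ because an agent's wet units are its most valuable ones. The update keeps $x\ge0$ and preserves the total volume at each interior vertex of the path. At the two ends, $a$ gives up one unit of water and $c$ receives one. The capacities are respected, since $a$ had a wet unit and $c$ had a dry one. Thus the least valuable wet unit of $a$, worth $p(c)$, becomes dry, and the most valuable dry unit of $c$, worth more than $p(c)$, becomes wet.

Let the *rank* of a unit be the number of units of smaller value. The total rank of the wet units lies between $0$ and $n^2$, and each iteration increases it. So there are at most $n^2$ iterations, each needing at most one graph search per agent.

*Validity and optimality.* Let $\mathcal T$ be the output. The final prices have two properties.

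* **(P1)** For every edge, $p(s)\ge p(b)$, with equality if $x_{sb}>0$. Indeed, prices cannot increase along an arc, since whoever reaches its tail also reaches its head.
* **(P2)** The wet units of any agent $a$ are worth at least $p(a)$, by the definition of $p$. Its dry units are worth at most $p(a)$, because the loop has stopped.

Define the *surplus* $g(u)=p(s)-f(u)$ for a unit $u$ of a seller $s$, and $g(v)=f(v)-p(b)$ for a unit $v$ of a buyer $b$. By (P2), $g\ge0$ on the units matched in $\mathcal T$, and $g\le0$ on all other units. By (P1), any units $u,v$ of a compatible seller and buyer satisfy
$$f(v)-f(u)\le g(u)+g(v),\qquad\text{with equality if }(u,v)\in\mathcal T.$$
The equality gives $f(v)\ge f(u)$ on $\mathcal T$, so $\mathcal T$ is valid. Summing over the pairs of any trading assignment $\mathcal T'$ gives
$$\operatorname{welfare}(\mathcal T')\le\sum_{w\text{ matched in }\mathcal T'}g(w)\le\sum_{w\text{ matched in }\mathcal T}g(w)=\operatorname{welfare}(\mathcal T).\qquad\blacksquare$$

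**Remark 4.2.** The optimality argument uses only (P1) and (P2). Both survive when a non-decreasing function $h$ is applied to all values and prices. Hence the same output also maximizes welfare for the values $h\circ f$, for every such $h$.

## 5 Resource Matching with Leximin Fairness

Now a single seller has a set $W$ of $k$ units, and a bipartite graph specifies which units each buyer may receive. Buyer $b$ requires $\gamma_b\ge1$ units. An assignment gives each unit to at most one compatible buyer. If $b$ receives $\eta_b\le\gamma_b$ units, its *satisfaction* is $\eta_b/\gamma_b$. One satisfaction vector is *leximin larger* than another if it is lexicographically larger after both are sorted in non-decreasing order.

**Problem 2 (MaxLeximin).** Find an assignment whose satisfaction vector is leximin largest.

**Corollary 5.1.** *MaxLeximin can be solved in polynomial time, by an assignment that also sells as many units as possible.*

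**Proof.** As in [2], we use geometrically separated weights. Put $k_b=\min(\gamma_b,k)$ and $K=|B|+1$, and let $Q=\{j/\gamma_b: b\in B,\ 0\le j\le k_b\}$. For $q\in Q$, set
$$\varphi(q)=K^{|\{q'\in Q\,:\,q'>q\}|}.$$
These integers have polynomially many bits, and $\varphi(q)\ge K\varphi(q')$ whenever $q<q'$.

Treat each element of $W$ as a separate seller with one unit of value $0$. Give buyer $b$ a list of $k_b$ units with the positive values
$$f(w^b_j)=\varphi\bigl((j-1)/\gamma_b\bigr)-\varphi\bigl(j/\gamma_b\bigr).$$
For $j<k_b$ we have $f(w^b_j)\ge\varphi(j/\gamma_b)>f(w^b_{j+1})$, so Theorem 4.1 applies. Every assignment in Problem 2 yields a valid trading assignment with the same numbers $\eta_b$, and conversely. Its welfare telescopes to $|B|\varphi(0)-\sum_b\varphi(\eta_b/\gamma_b)$.

Suppose that two sorted satisfaction vectors $(q_t)$ and $(q'_t)$ first differ at position $i$, with $q'_i>q_i$. Then
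$$\sum_{t\ge i}\varphi(q'_t)\le \frac{|B|}{K}\,\varphi(q_i)<\sum_{t\ge i}\varphi(q_t).$$
So a leximin larger vector has strictly larger welfare, and the output of Algorithm 1 solves MaxLeximin.

Finally, apply Remark 4.2 with $h(0)=0$ and $h(t)=1$ for $t>0$. Welfare then counts the units sold, so the output maximizes this number too. $\blacksquare$

**Remark 5.2.** The value of a unit above depends on the buyer's satisfaction both before and after receiving it. The benefit function in the supplement of [2] depends only on the former, and it therefore needs an additional tie-breaking rule, such as the one in [14]. For example, take two units and three fully compatible buyers with requirements $1,2,2$. That function gives the same maximum benefit to the sorted vectors $(0,\frac12,\frac12)$ and $(0,\frac12,1)$, although only the second is leximin largest.

## 6 Future Work

Our proof relies on the gain from a trade being the difference of two values. With transport costs on the edges, reachability no longer determines prices, and the rank argument does not apply. It would be interesting to know which cost structures admit an equally short proof. Another question is whether local transfers can replace the linear program that [2] uses for lower bounds on groups of buyers.

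## Technical Supplement

### A Additional Material for Section 4: Running Time

We count each comparison of two values as one step.

**Proposition A.1.** *Under the hypotheses of Theorem 4.1, Algorithm 1 performs at most $\sum_{b\in B}\gamma_b$ iterations and can be implemented in $O(n(N+|E|))$ time.*

**Proof.** We first show that prices never fall. Let $p$ and $p'$ be the prices before and after an iteration along a path from $a$ to $c$. Since $p$ does not increase along arcs and $p(a)\le p(c)$ by the choice of $a$, it is constant on the path. Every new arc reverses an arc of the path, so $p$ does not increase along the arcs of the new transfer graph either.

The newly wet unit is worth more than $p(c)$, so every wet unit of any agent $d$ is still worth at least $p(d)$. If $d$ now reaches an agent $e$, these units are therefore worth at least $p(e)$. The default price, being the largest value, is also at least $p(e)$. Hence $p'(e)\ge p(e)$.

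Call a dry unit *unsettled* if it is worth more than its owner's price. The only newly dry unit is worth $p(a)\le p'(a)$, so no unit becomes unsettled. Each iteration makes an unsettled unit wet, and initially only buyers' units are dry. This proves the bound on the number of iterations.

We may therefore visit the buyers once each, iterating at a buyer $c$ until it has no unsettled unit. An agent's least valuable wet unit and most valuable dry unit can be read off from its total volume. So one backward search from $c$ finds $p(c)$ and the required path in $O(N+|E|)$ time. There are at most $|B|+\sum_b\gamma_b\le2n$ searches, and writing out $\mathcal T(x)$ takes $O(n+|E|)$ time. $\blacksquare$
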